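# Typical number of solutions of the TAP equations for p-spin glasses with large p

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number $N_s$ of solutions of the Thouless–Anderson–Palmer equations is determined for a typical sample of the Ising $p$-spin glass. For every sufficiently large $p$ and every temperature $T\ge e^{-cp}$, we prove that $N^{-1}\ln N_s$ converges in probability to the positive part $\alpha(T)$ of a variational form of the annealed Bray–Moore–Rieger formula. Local minima of the TAP free energy have the same exponent. For solutions with self-overlap close to one, the result holds at all $T>0$. The function $\alpha$ does not jump: it vanishes continuously at a temperature $T_c(p)\sim2\sqrt{\ln2}\,p/\ln p$. At $T=e^{-cp}$ it exceeds $\ln 2$.

## I. Introduction

Metastable states of mean-field spin glasses are commonly described by solutions of the equations of Thouless, Anderson and Palmer (TAP) [1]. Bray and Moore [2] computed the disorder average of their number for the SK model, and Rieger [3] extended this saddle-point calculation to Ising $p$-spin glasses. From a numerical solution he concluded that for $p>2$ the exponent jumps at a temperature $T_c(p)$, and that $T_c(p)$ tends to the critical temperature $0.60$ of the random energy model. He also argued that near $T_c$ the average should describe a typical sample. Crisanti, Leuzzi and Rizzo [4] resolved the count by free energy and argued that the annealed result is exact in the phase with one step of replica symmetry breaking.

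For spherical spins, the average number of critical points is known rigorously [5], and Subag [6] showed by a second moment argument that it is typical at low energies; see [7] for the consequences for TAP solutions. For Ising spins, Fan, Mei and Montanari [8] proved an annealed upper bound for $p=2$. Boursier [9] and Pei [10] obtained annealed bounds and existence results at rare free-energy levels for the generalized TAP functional. McKenna and Wu [11] computed the annealed number of one-spin-flip stable configurations. To our knowledge, the typical number of TAP solutions has not been determined rigorously for $p\geq3$ at any temperature where it is exponentially large. In [9] the second moment method is not expected to give matching bounds for Ising spins.

We show that for the total count and large $p$ the method does succeed, all the way up to the temperature at which the solutions disappear. Rieger's formula, with a precise rule for choosing the saddle point, therefore holds for a typical sample. It also follows that his conclusions about the jump and about $T_c(p)$ do not hold for large $p$.

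Several ideas come from earlier work. Positivity of the bulk of the TAP Hessian is due to Plefka [12]. Its isolated soft mode, and the relation of this mode to the self-overlap, were found in [13]. Local convexity at a conditioned critical point was proved by Gaussian comparison in [14], and strongly stable points are constructed by perturbing the law of the fields in [10]. Second moments at large $p$ were used for spin configurations in [15]. Upgrading a weak second moment bound by concentration goes back to Frieze [16].

Section II sets up the count and reduces it, for every $p\ge3$, to an inequality for pairs of solutions. Section III states the results and proves this inequality for large $p$. Section IV discusses them. Two calculations concerning the Hessian are given in the appendices.

## II. Number of TAP solutions

### A. The model

Let $p\ge3$, $T>0$ and $b=1/(\sqrt2\,T)$. Let $G$ be a tensor with $N^p$ independent standard Gaussian entries, and set

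$$H(m)=bN^{-(p-1)/2}\sum_{i_1,\dots,i_p\ \rm distinct}G_{i_1\cdots i_p}m_{i_1}\cdots m_{i_p}.$$

On $\{\pm1\}^N$ this is $-1/T$ times the Hamiltonian of [3] with $J=1$ and no field. We write $\tilde H$ for the same sum over all indices. With $q=|m|^2/N$, put

$$s=b^2p(p-1)q^{p-2},\qquad \sigma^2=\frac{sq}{p-1},\qquad \theta=s(1-q),\qquad \gamma=2q\frac{d\theta}{dq}.$$

At each site we use the variables

$$x=\tanh^{-1}m,\qquad k=1-m^2,\qquad g=x+\theta m,\qquad D=1/k+\theta .$$

The TAP equations are

$$\partial_iH(m)=g_i,\qquad m\in(-1,1)^N. \tag{1}$$

Their solutions are the critical points of

$$F(m)=H(m)-\sum_i\int_0^{m_i}\tanh^{-1}u\,du-\frac N2\int_0^q\theta .$$

Local maxima of $F$ are local minima of the TAP free energy, and $m=0$ is one of them. With $e=m/|m|$,

$$A:=-\nabla^2F=\operatorname{diag}(D_i)-\nabla^2H+\gamma ee^{\mathsf T}.$$

The function $\tilde F$ is defined in the same way from $\tilde H$.

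Let $N_s$ be the number of solutions of (1) and $N_{\min}$ the number of local minima of the free energy. For $\delta\in(0,1)$, a superscript $\delta$ restricts these counts to $q\ge1-\delta$. Define

$$\Sigma(T)=\sup_{1-\delta\le q<1}\ \sup_{\Delta\in\mathbb R}\ \inf_{B\ge0,\ \hat q\in\mathbb R}\Big\{-q\hat q-(B+\Delta)(1-q)+\frac{B^2-\Delta^2}{2s}+\ln\mathcal I\Big\}, \tag{2}$$

$$\mathcal I=\int_{\mathbb R}\frac{dx}{\sqrt{2\pi\sigma^2}}\,(1+Bk)\exp\Big\{-\frac{(x-\Delta m)^2}{2\sigma^2}+\hat qm^2\Big\}.$$

The expression in braces in (2) is the one derived in [3], where $B=0$ is then chosen.

In this section and in the appendices, $p,T,\delta$ are fixed, constants may depend on them, and $o(1)$ refers to $N\to\infty$.

### B. A functional of the field distribution

Let $\mu$ be a law for $x$ with finite second moment. We write $\langle\cdot\rangle$ for averages under $\mu$, put $q=\langle m^2\rangle$, and denote differential entropy by $h$. Let $\mathcal M$ be the set of such laws with $q\ge1-\delta$. Define

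$$Q=\frac12\min_a\Big\{\frac{\langle(g-am)^2\rangle}{\sigma^2}+\frac{a^2}s\Big\},\qquad \Phi(B)=\langle\ln(1+Bk)\rangle-B(1-q)+\frac{B^2}{2s}.$$

From now on $a$ is the minimizer in $Q$, and

$$\Delta=a-\theta,\qquad y=g-am=x-\Delta m,\qquad Y^2=\langle y^2\rangle/\sigma^2 .$$

Since $\Phi'(B)=B\,[1/s-\langle k^2/(1+Bk)\rangle]$, the function $\Phi$ is unimodal on $[0,\infty)$. From now on $B$ is its minimizer there. It vanishes exactly when Plefka's condition $s\langle k^2\rangle\le1$ holds. In all cases $\Phi(B)\le0$, $\Phi'(B)=0$ and $s\langle k^2/(1+Bk)\rangle\le1$. Hence

$$z:=\theta-B=s\Big\langle\frac1{D-z}\Big\rangle,\qquad Z:=\frac z{\sqrt s}\in(0,1]. \tag{3}$$

Put

$$U=\langle\ln(D-z)\rangle+\frac{z^2}{2s}=-\langle\ln k\rangle+\frac{\theta^2}{2s}+\Phi(B)$$

and

$$\begin{aligned}S(\mu)&=h(x)+\langle\ln k\rangle+U-\tfrac12\ln2\pi\sigma^2-Q\\&=h(x)-\tfrac12\ln2\pi\sigma^2-\frac{Y^2}2-\frac{\Delta^2}{2s}-\Delta(1-q)+\Phi(B).\end{aligned} \tag{4}$$

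The second line is a maximum over $\Delta$ and a minimum over $B\geq0$. On $\mathcal M$ we have $c\langle x^2\rangle\le Q\le C(1+\langle x^2\rangle)$, and so $S\le C-c\langle x^2\rangle$. On sets of bounded second moment $S$ is weakly upper semicontinuous. It therefore attains its maximum, and

$$\Sigma=\max_{\mathcal M}S. \tag{5}$$

To see this, fix $q$ and $\Delta$. The second line of (4) is concave and upper semicontinuous in $\mu$. It is continuous and quasiconvex in $B$, and by (3) we may restrict $B$ to the compact interval $[0,\theta]$. These are the hypotheses of Sion's minimax theorem [17], so $\sup_\mu$ and $\min_B$ can be exchanged. The Gibbs variational principle, with a multiplier $\hat q$ for $\langle m^2\rangle=q$, then gives (2).

Let $\Psi(Y)=\frac12(Y^2-1-\ln Y^2)\ge0$. If $\Delta\le0$, the map $x\mapsto y$ is increasing with derivative $1-\Delta k$. Using $\Phi(B)\le\Phi(-\Delta)$ in (4), we obtain for any $q$

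$$S\le h(y)-\tfrac12\ln2\pi\sigma^2-Y^2/2\le-\Psi(Y)\qquad\text{if }\Delta\le0. \tag{6}$$

### C. The first moment

We use the Kac–Rice formula [18]. For a Borel weight $w(m,G)\ge0$, supported where $\nabla H(m)$ is nondegenerate,

$$\mathbb E\sum_{\nabla F(m)=0}w=\int f_{\nabla H(m)}(g)\ \mathbb E\big[\,w\,|\det A|\ \big|\ \nabla H(m)=g\big]\,dm,$$

where $f$ denotes the Gaussian density. The same formula holds for $\tilde H$, and for pairs of points whose gradients are jointly nondegenerate.

The covariance of $\nabla\tilde H(m)$ is $\sigma^2\mathbb 1+s\,mm^{\mathsf T}/N$. Its density at $g$ is thus $p^{-1/2}(2\pi\sigma^2)^{-N/2}e^{-NQ}$, with $Q$ evaluated at the empirical law of the $x_i$. By (A1), the density of $\nabla H(m)$ is at most a constant times this. The determinant is treated in Appendix A.

**Lemma 1.** *Let $\varepsilon>0$ and $q\ge1-\delta$. Let $\xi$ be a nondegenerate vector of at most $2N$ linear functions of $G$, and let $\xi_0^{\mathsf T}\operatorname{Cov}(\xi)^{-1}\xi_0=2NQ_*$. For both $H$ and $\tilde H$, uniformly in $m,\xi,\xi_0$,*

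$$\mathbb E[(\det A)^2\mid\xi=\xi_0]^{1/2}\le\exp N\{U+\varepsilon+o(1)(1+Q_*)\}.$$

Since $dm=\prod_ik_i\,dx_i$, for every $\varepsilon>0$ and large $N$ we get

$$\mathbb EN_s^\delta\le\int_{q\ge1-\delta}\exp N\{\langle\ln k\rangle+U-\tfrac12\ln2\pi\sigma^2-(1-\varepsilon)Q+\varepsilon\}\,dx .$$

Write the integral as an expectation over independent $x_i$ with density $e^{-|x|}/2$. The exponent, increased by $\langle|x|\rangle$, is bounded above and upper semicontinuous in the empirical law. Sanov's theorem and Varadhan's upper bound [19], followed by $\varepsilon\to0$, give

$$\limsup_{N\to\infty}N^{-1}\ln\mathbb EN_s^\delta\le\Sigma. \tag{7}$$

### D. Pairs of solutions

Let $m^1,m^2$ have the same $q$, and put

$$\rho=e^1\cdot e^2\in(-1,1),\qquad \chi=\rho^{p-1},\qquad d=(p-1)(1-\rho^2),\qquad \sigma'^2=\sigma^2(1-\chi^2).$$

The cross-covariance of the two gradients of $\tilde H$ is $\sigma^2[\chi\mathbb 1+(p-1)\rho^{p-2}e^2(e^1)^{\mathsf T}]$. The gradients are jointly nondegenerate. Off the plane of $m^1,m^2$ this follows from $|\chi|<1$. In the plane, they determine four different coefficients of a binary form of degree $p\ge3$.

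Their joint density at $(g^1,g^2)$ is

$$\exp N\{-\ln2\pi\sigma^2-\tfrac12\ln(1-\chi^2)-Q_{12}+o(1)\},$$

where $2NQ_{12}$ is the Gaussian quadratic form. It depends continuously on the normalized scalar products of $m^1,m^2,g^1,g^2$. Hence $Q_{12}$ is defined for every coupling $(x^1,x^2)$ of $\mu$ with itself such that $\rho=\langle m^1m^2\rangle/q\in(-1,1)$. The exponent for such pairs is

$$S_2=h(x^1,x^2)+2\langle\ln k\rangle+2U-\ln2\pi\sigma^2-\tfrac12\ln(1-\chi^2)-Q_{12}.$$

We need two bounds on it.

*Distant pairs.* Normalize each gradient to have identity covariance. The cross-covariance becomes $\chi\mathbb 1$ off the plane. In the plane, in orthonormal bases starting with $e^1$ and $e^2$ respectively, it becomes

$$\rho^{p-2}\begin{pmatrix}\rho^2&\rho\sqrt{p(1-\rho^2)}\\ \rho\sqrt{p(1-\rho^2)}&d-\rho^2\end{pmatrix}.$$

The matrix in brackets has trace $d$ and determinant $-\rho^2$. So the normalized cross-covariance has norm at most $\kappa=\min\{1,(1+d)|\rho|^{p-2}\}$, and $Q_{12}\ge2Q/(1+\kappa)$. With $I$ the mutual information of $x^1$ and $x^2$,

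$$S_2-2S\le\Gamma-I,\qquad \Gamma:=-\tfrac12\ln(1-\chi^2)+2Q\frac{\kappa}{1+\kappa}. \tag{8}$$

*Close pairs.* Let $P$ project onto the orthogonal complement of $m^1$. The vector $P[\nabla\tilde H(m^2)-\chi\nabla\tilde H(m^1)]$ is independent of $\nabla\tilde H(m^1)$ and has covariance $\sigma'^2P+s(Pm^2)(Pm^2)^{\mathsf T}/N$. Therefore

$$Q_{12}-Q\ge\inf_{a',a''}\Big\{\frac{\langle(g^2-a'm^2-\chi g^1-a''m^1)^2\rangle}{2\sigma'^2}+\frac{a'^2}{2s}\Big\}.$$

Drop the superscript 2 and put $\Delta'=a'-\theta$. The mean square above is at least $\sigma'^2Y'^2:=\langle\operatorname{Var}(x-\Delta'm\mid x^1)\rangle$. Thus

$$S_2-S\le\sup_{\Delta'}J(\Delta')+\Phi(B), \tag{9}$$

$$J(\Delta')=h(x\mid x^1)-\tfrac12\ln2\pi\sigma'^2-\frac{Y'^2}2-\frac{\Delta'^2}{2s}-\Delta'(1-q).$$

### E. From pairs to a typical sample

Let $\|G\|_{\rm inj}$ be the maximum of $G(u_1,\dots,u_p)$ over unit vectors. Sudakov–Fernique comparison with $\sum_j\zeta_j\cdot u_j$, for independent standard Gaussian vectors $\zeta_j$, gives $\mathbb E\|G\|_{\rm inj}\le p\sqrt N$. By Gaussian concentration,

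$$\mathbb P(\|G\|_{\rm inj}>2p\sqrt N)\le e^{-N}. \tag{10}$$

The same bound holds if the entries with repeated indices are set to zero.

The dominant solutions are expected to have a soft mode [13]. Appendix B shows that it can be removed at an arbitrarily small cost in $S$.

**Lemma 2.** *Let $\Sigma>0$ and $0<\varepsilon<\Sigma$. There are constants $L,c_0,r,K>0$ and a symmetric law $\mu$ on $[-L,L]$, with $q>1-\delta$ and $S(\mu)>\Sigma-\varepsilon$, having the following property. Take any sequence $x\in[-L,L]^N$ whose empirical laws tend to $\mu$, and condition on $\nabla\tilde F(m)=0$. Then with probability tending to one, $\|G\|_{\rm inj}\le K\sqrt N$ and*

$$\tilde F(m+u)\le\tilde F(m)-c_0|u|^2\quad\text{for all }|u|\le r\sqrt N\text{ with }m+u\in[-1,1]^N. \tag{11}$$

*Moreover $N^{-1}\ln|\det A|\to U(\mu)$ in probability.*

**Proposition 3.** *Let $p\ge3$ and $\Sigma>0$. Suppose that $S_2\le2S(\mu)$ for every symmetric $\mu\in\mathcal M$ with $S(\mu)$ sufficiently close to $\Sigma$, and every coupling with $|\rho|<1$. Then for each $\varepsilon>0$ there is $c>0$ such that, for large $N$,*

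$$\mathbb P\big(N^\delta_{\min}\ge e^{N(\Sigma-\varepsilon)}\big)\ge1-e^{-cN}.$$

*Proof.* We may take $\varepsilon$ small. Choose $\mu$ by Lemma 2, noting that $r$ may be decreased. By Sanov's theorem there are sets $\mathcal X_N\subset[-L,L]^N$ of volume $e^{Nh(x)+o(N)}$ on which the empirical law tends uniformly to $\mu$.

Call a critical point of $\tilde F$ *good* if $x\in\mathcal X_N$, (11) holds and $\|G\|_{\rm inj}\le K\sqrt N$. Let $\mathcal N$ count the good points. The Kac–Rice formula and Lemma 2 give $\mathbb E\mathcal N\ge e^{NS(\mu)-o(N)}$.

By (11), distinct good points are more than $r\sqrt N$ apart. For even $p$ the function $\tilde F$ is even, so a good point within $r\sqrt N$ of $-m$, with $m$ good, equals $-m$. For odd $p$ and small $r$ there is no such point. Indeed $p\tilde H(m)=m\cdot g\ge Nq$ at every solution, while $\tilde H$ is odd and $C\sqrt N$-Lipschitz.

All remaining pairs have $|\rho|\le1-r^2/3$ for large $N$. To them we apply the two-point Kac–Rice formula, and we bound the two determinants by Cauchy–Schwarz and Lemma 1. Sanov's upper bound on $[-L,L]^2$ gives

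$$\mathbb E\mathcal N^2\le2\,\mathbb E\mathcal N+e^{N\sup S_2+o(N)}\le e^{o(N)}(\mathbb E\mathcal N)^2 .$$

By the Paley–Zygmund inequality, the set $\mathcal A=\{G:\mathcal N\ge e^{N(\Sigma-\varepsilon)}\}$ has probability $e^{-o(N)}$.

Gaussian concentration [20] gives $\mathbb P(\mathcal A)\,\mathbb P(\operatorname{dist}(G,\mathcal A)\ge u)\le e^{-u^2/4}$. Fix $\eta>0$. With probability at least $1-e^{-cN}$, there is therefore a $G'\in\mathcal A$ within Euclidean distance $\eta\sqrt N$ of $G$, and by (A1) also $|H-\tilde H|\le b\eta N$ on the cube. Then $|F_G-\tilde F_{G'}|\le2b\eta N$ on the cube.

Take $4b\eta<c_0r^2/9$. Around each good point of $G'$, maximize $F_G$ over the intersection of the closed cube with the ball of radius $r\sqrt N/3$. By (11), the maximum is not on the boundary of the ball. It is not on the boundary of the cube, where the inward derivative is $+\infty$. So it is a local maximum of $F_G$, and it has $q\ge1-\delta$ if $r$ is small. The balls are disjoint. ∎

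## III. Results

Put $\alpha(T)=\max\{0,\Sigma(T)\}$.

**Theorem 1.** *There are absolute constants $\delta>0$ and $p_0$ such that the following holds for all $p\ge p_0$.*

*(a) For every $T>0$ and $\varepsilon>0$ there is $c>0$ such that, for large $N$, with probability at least $1-e^{-cN}$,*

$$e^{N(\alpha(T)-\varepsilon)}\le1+N^\delta_{\min}\le1+N_s^\delta\le e^{N(\alpha(T)+\varepsilon)} .$$

*(b) If $T\ge e^{-\delta p/3}$, the same bounds hold for the unrestricted numbers $N_{\min}\le N_s$. In this range $\alpha$ is unchanged if the supremum in (2) is taken over all $q\in(0,1)$.*

**Theorem 2.** *The constants $\delta$ and $p_0$ can be chosen so that the following also holds.*

*(a) For $p\ge p_0$ the function $\alpha$ is continuous, and there is a finite $T_c(p)$ such that $\alpha(T)>0$ exactly for $T<T_c(p)$. For $T>T_c(p)$, with probability at least $1-e^{-cN}$, the only solution is $m=0$.*

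*(b) As $p\to\infty$, $T_c(p)\sim2\sqrt{\ln2}\;p/\ln p$. For each fixed $T_0>0$, uniformly in $T\ge T_0$,*

$$\alpha(T)=\max\Big\{0,\ \ln2-\Big(\frac{T\ln p}{2p}\Big)^2\Big\}+o(1).$$

*(c) $\liminf_{p\to\infty}\alpha(e^{-\delta p/3})>\ln2$.*

In this section $\delta$ is small and $p$ is large in terms of $\delta$. The symbol $o(1)$ refers to $p\to\infty$, and $\omega$ denotes quantities that tend to zero as $\delta\to0$ and $p\to\infty$. Both are uniform in $T$ and $\mu$. We write

$$s_1=b^2p(p-1),\qquad \tau=\frac{(\ln p)^2}{8s_1}=\frac{(T\ln p)^2}{4p(p-1)} .$$

### A. Estimates for one solution

**Lemma 4.** *There is a function $\epsilon(u)$, tending to zero as $u\to0$, such that every $\mu\in\mathcal M$ satisfies*

$$S\le\ln2+\epsilon(1-q)-\Psi(Y)-\frac{\Delta^2}{2s}-\Delta(1-q)+\Phi(B). \tag{12}$$

*Proof.* Put $u=1-q$ and $v^2=\langle y^2\rangle$. Since $h(x)\le\ln2+h(|x|)$, we may assume $x\ge0$ and must show $h(x)\le\frac12\ln2\pi ev^2+\epsilon(u)$. We have $\operatorname{Var}m\le\langle(1-m)^2\rangle\le u$. Also $k\ge e^{-2|x|}$, so Jensen's inequality gives

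$$\langle|x|\rangle\ge\tfrac12\ln\frac1{1-q}. \tag{13}$$

If $v\ge|\Delta|u^{1/4}$, the standard deviation of $x=y+\Delta m$ is at most $v(1+u^{1/4})$, which suffices.

Otherwise, $\langle x\rangle=\Delta\langle m\rangle+\langle y\rangle$ and (13) force $\Delta\ge\frac14\ln(1/u)$, which is large. On $[0,\Delta/3]$ concavity gives $\Delta\tanh x\ge2x$, so $x\le|y|$. On $[\Delta/3,\infty)$ the function $y(x)$ has a zero $x_0$ and slope at least $1-4\Delta e^{-2\Delta/3}$. Hence $x$ lies within $|y|/(1-4\Delta e^{-2\Delta/3})$ of $0$ or of $x_0$, according to its interval.

On $[1,\Delta/3]$ we have $|y|\ge\Delta/3$, so the first interval has probability at most $3u+9\sqrt u$. The entropy of the choice of interval therefore tends to zero. Conditioning on this choice and using the Gaussian bound on entropy proves the claim. ∎

Next, for any $q\in(0,1)$,

$$S<-1\qquad\text{if }s\le1/(4p). \tag{14}$$

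Put $t=|\Delta|/\sqrt s$. If $\Delta\ge\frac12$, then $t^2\ge p$. If $\Delta<\frac12$, then $|y|\ge|m|/2$, so $Y^2\ge p$. For $\Delta\le0$ the claim now follows from (6). For $\Delta>0$, we have $\langle x^2\rangle\le\sigma^2(Y+t\sqrt{p-1})^2\le p\sigma^2(Y^2+t^2)$, and (4) gives $S\le\frac12\ln p-\Psi(\sqrt{Y^2+t^2})<-1$.

In the other direction,

$$\Sigma\ge\ln2-\tau-o(1)\qquad\text{if }\tau\le10. \tag{15}$$

Let $\zeta$ be a standard Gaussian variable conditioned on $|\zeta|\le\ln p$. Take

$$\sigma_1^2=\frac{s_1}{p-1},\qquad \Delta_1=\tfrac12\ln[p(1+s_1)\ln p]+\sigma_1\ln p,\qquad x=\pm(\Delta_1+\sigma_1\zeta),$$

with an independent fair sign. Then $\Delta_1/\sqrt{s_1}=\sqrt{2\tau}+o(1)$ and $k\le4/[p(1+s_1)\ln p]$. It follows that $s/s_1\to1$, $\sigma/\sigma_1\to1$ and $B=0$, and that $\Delta_1k$ and $\Delta_1k/\sigma_1$ tend to zero uniformly. Using $\Delta_1$ as a trial value in (4) gives (15).

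**Lemma 5.** *Let $\mu\in\mathcal M$.*

*(i) If $s_1\le\sqrt p$ and $S\ge-1$, then $1-q\le(\ln p)/p$, $s\langle k^2\rangle=o(1)$, $2Q\le14$, $\tau\le3$, and*

$$\frac{\Delta^2}{2s}\ge\tau-o(1),\qquad S\le\ln2-\tau-\Psi(Y)+o(1). \tag{16}$$

*(ii) If $s_1>\sqrt p$ and $S\ge\Sigma-\delta$, then $S\ge\ln2-\omega$ and $2Q\le1+Z^2+\omega$.*

*Proof.* (i) Here $\sigma=o(1)$. If $\Delta\le0$, then $Y^2\ge q/\sigma^2$, contradicting (6). So $\Delta>0$, and (12) gives $Y\le3$ and $\Delta^2/s\le4$. By (13),

$$\Delta\ge\langle|x|\rangle-3\sigma\ge\tfrac12\ln\frac1{1-q}-o(1)\ge1 .$$

Thus $s\ge\frac14$ and $q^{p-2}\ge1/(4\sqrt p)$, so $1-q\le(\ln p)/p$. The same display now gives $\Delta\ge(\frac12-o(1))\ln p$, hence $2\ge\Delta^2/2s\ge(1-o(1))\tau$. With (12), this proves (16). Finally $s\langle k^2\rangle\le\theta=o(1)$, and $2Q=Y^2+(\Delta+\theta)^2/s\le14$.

(ii) Here $\tau=o(1)$, so $S\ge\ln2-\omega$ by (15), and $\Delta>0$ by (6). The last four terms in (12) are nonpositive. Therefore $|Y-1|$, $\Delta^2/s$ and $-\Phi(B)$ are all at most $\omega$. From $\Phi'(B)=0$,

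$$\frac{B^2}s=\Big\langle\frac{(Bk)^2}{1+Bk}\Big\rangle,\qquad -\Phi(B)=\langle\psi(Bk)\rangle,\qquad \psi(u)=\int_0^u\frac{v^2\,dv}{2(1+v)^2}.$$

For every $\eta>0$ there is $C_\eta$ with $u^2/(1+u)\le\eta+C_\eta\psi(u)$ for all $u\ge0$. Hence $B^2/s\le\omega$. Since $a/\sqrt s=Z+(\Delta+B)/\sqrt s$ and $Z\le1$, the claim follows. ∎

### B. The inequality for pairs

**Lemma 6.** *Let $\mu\in\mathcal M$ be symmetric, with $S>0$ and $S\ge\Sigma-\delta$. Then $S_2\le2S$ for every coupling with $|\rho|<1$.*

*Proof.* We may assume $I<\infty$. By Lemma 5, $2Q\le14$.

*Step 1: $d\ge50$.* Under the product law, $m^1m^2$ has mean zero. Pinsker's inequality therefore gives $I\ge q^2\rho^2/2\ge\rho^2/4$. Since $|\rho|^{p-4}\le e^{-d/4}$ for $p\ge7$,

$$\Gamma\le\chi^2+14\kappa\le15(1+d)e^{-d/4}\rho^2\le\rho^2/4 .$$

So (8) applies.

From now on $d<50$. Let $f$ be the probability that $\operatorname{sign}x\ne\operatorname{sign}(\rho x^1)$, and put $R=d/(1-\chi^2)$. Using $\chi^2\le e^{-d}$, we have

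$$f\le1-q|\rho|\le1-q+\frac{50}{p-1},\qquad R\le\frac d{1-e^{-d}}\le51, \tag{17}$$

$$\langle\operatorname{Var}(m\mid x^1)\rangle\le\langle(m-\rho m^1)^2\rangle=\sigma'^2R/s. \tag{18}$$

We write $h_2$ for the binary entropy.

*Step 2: $s_1\le\sqrt p$.* Here $S$ may be arbitrarily small. We show that $J(\Delta')\le0$ for every $\Delta'$, which suffices by (9).

If $\Delta'\le\frac12$, the map $x\mapsto x-\Delta'm$ is increasing. Changing variables and using the Gaussian bound on entropy,

$$J\le-\langle\ln(1-\Delta'k)+\Delta'k\rangle-\frac{\Delta'^2}{2s}\le\Delta'^2\Big(\langle k^2\rangle-\frac1{2s}\Big)\le0 .$$

If $\Delta'>\frac12$, define a label $\ell$ that equals $0$ when $\Delta'k>\frac12$ and $\operatorname{sign}x$ otherwise. The probability $\pi_0$ of $\ell=0$ is at most $2\Delta'(1-q)$. Use a bar for subtraction of the conditional mean given $x^1$, and set

$$\hat y=\bar x-\Delta'\bar m\quad\text{if }\ell\ne0,\qquad \hat y=p^{-1/2}\bar x\quad\text{if }\ell=0 .$$

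By (18), $\langle\hat y^2\rangle/\sigma'^2\le Y'^2+2R\Delta'^2/(ps)$. Given $x^1$ and $\ell$, the map $x\mapsto\hat y$ is increasing, with derivative $1-\Delta'k\ge\frac12$ or $p^{-1/2}$. The conditional entropy of $\ell$ given $x^1$ is at most $h_2(\pi_0)+h_2(f)$. Hence

$$J\le h_2(\pi_0)+h_2(f)+2\Delta'(1-q)+\frac{\pi_0}2\ln p-\Big(\frac12-\frac Rp\Big)\frac{\Delta'^2}s .$$

Now use $h_2(u)\le u\ln p+2/p$, (17) and $1-q\le(\ln p)/p$. With an absolute constant $C$,

$$J\le\Delta'\Big(\frac{C(\ln p)^2}p-\frac1{8\sqrt p}\Big)<0 .$$

*Step 3: $s_1>\sqrt p$.* Now $S\ge\ln2-\omega$. The signs of $x^1$ and $x$ are fair, so also $I\ge\ln2-h_2(f)\ge\ln2-\omega$. As $\ln 2>0.69$, it suffices to bound either $\Gamma$ or the right side of (9) by $0.68+\omega$.

For $\Delta'\le0$, the argument for (6) gives $J+\Phi(B)\le0$. For $\Delta'>0$, put $t=(\Delta'+B)/\sqrt s$. By (18), the mean conditional variance of $x+Bm$ is at most $\sigma'^2(Y'+t\sqrt R)^2$. Its conditional entropy is $h(x\mid x^1)+\langle\ln(1+Bk)\rangle$. Therefore

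$$J+\Phi(B)\le\frac12+\ln(Y'+t\sqrt R)-\frac{Y'^2}2-\frac{t^2}2-Zt. \tag{19}$$

There are four cases.

- *$Z\le\frac12$ and $d\le2.4$.* Here $R\le2.64$. By Cauchy–Schwarz, (19) is at most $\frac12\ln(1+R)<0.65$.
- *$Z\le\frac12$ and $d>2.4$.* Since $\kappa\le1$, Lemma 5(ii) gives $\Gamma\le-\frac12\ln(1-e^{-2.4})+\frac58+\omega<0.68+\omega$.
- *$Z>\frac12$ and $d\le6$.* Here $R\le6.02$. Using $\ln u\le u/2-1+\ln2$, we bound (19) by $\ln2-\frac38+\frac18(\sqrt{6.02}-1)^2<0.59$.
- *$Z>\frac12$ and $d>6$.* Here $\kappa\le7e^{-3}+o(1)<0.36$ and $2Q\le2+\omega$, so $\Gamma<0.54+\omega$. ∎

### C. Proof of Theorem 1

The upper bound in (a) follows from (7) and Markov's inequality. The lower bound is trivial if $\Sigma\le0$. Otherwise it follows from Lemma 6 and Proposition 3.

For (b), by (10), with probability at least $1-e^{-N}$ every solution satisfies

$$Nq\le m\cdot g=pH(m)\le2p^2bNq^{p/2}.$$

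If $b\le e^{\delta p/3}$ and $p$ is large, this excludes $0<q<1-\delta$. Then $N_s=1+N_s^\delta$ and $N_{\min}=1+N^\delta_{\min}$. These values of $q$ also have $s\le1/(4p)$. By (14) and the proof of (5), they do not contribute to $\alpha$. ∎

### D. Proof of Theorem 2

(a) On a compact range of $T$, the maximizers in (5) have bounded second moment. On such laws $S-h(x)$ is equicontinuous in $T$, so $\Sigma$ is continuous. It is positive for small $\tau$ by (15), and negative for large $\tau$ by Lemma 5(i).

Suppose $0\le\Sigma\le\frac14$, and let $\mu$ be a maximizer. By (15), $s_1\le\sqrt p$. Comparing (15) with (16) gives $Y=1+o(1)$ and $\tau>0.4$. Keep $\mu$ and $\Delta$ fixed and increase $b$ slightly. Then $B$ remains zero, and the derivative of (4) with respect to $\ln b$ is

$$Y^2-1+\Delta^2/s\ge0.8-o(1)>0 .$$

So $\Sigma$ increases strictly with $b$ whenever it lies in $[0,\frac14]$. It therefore has a unique zero $T_c$, is positive below it and negative above it. By (15), $T_c>1$. The last assertion follows from (7) and the proof of Theorem 1(b).

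(b) For $s_1\le\sqrt p$, both claims follow from (15) and (16). For $s_1>\sqrt p$ and $T\ge T_0$, a maximizer has $\Delta>0$ by (6) and $s>1/(4p)$ by (14). The latter forces $1-q=o(1)$. Then (12) and (15) give $\Sigma=\ln2+o(1)$.

(c) Let $T=e^{-\delta p/3}$, and put

$$q_*=e^{-2\delta/3}>1-\delta,\qquad x_*=\tanh^{-1}\sqrt{q_*},\qquad u=\frac{2x_*}{\sinh2x_*}\in(0,1).$$

Choose $q_p$ with $s(q_p)=(1-q_*)^{-2}$. Then $q_p\to q_*$ and $\sigma=O(p^{-1/2})$. With $\zeta$ as in the proof of (15), take $x=\pm(x_p+\sigma\zeta/(1-u))$, where $x_p\to x_*$ is tuned so that $q=q_p$.

For the trial value $\Delta=x_p/\tanh x_p$, Taylor expansion gives $Y\to1$, $\Delta(1-q)\to u$ and $\Delta^2/s\to u^2$. Also $k\to1-q_*$ uniformly, so $s\langle k^2\rangle\to1$ and $\Phi(B)\to0$. By (4),

$$\liminf_{p\to\infty}\Sigma\ge\ln2-\ln(1-u)-u-u^2/2>\ln2 .\qquad∎$$

## IV. Discussion

For large $p$, the average over the couplings gives the typical exponent whenever it is positive. This confirms the expectation expressed in [3] for temperatures near $T_c$, and extends it to exponentially small temperatures.

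The temperature dependence differs from the one reported there. The exponent goes to zero continuously, and solutions survive up to a temperature of order $p/\ln p$. The reason is that a configuration of extensive energy has local fields of order $p$, while fields of order $T\ln p$ already freeze its spins.

At $T=e^{-\delta p/3}$ the TAP free energy has exponentially more local minima than there are spin configurations. We make no claim that all of them represent thermodynamic states.

The constant $p_0$ is not computed, and small $p$ remains open. For every $p\ge3$, Proposition 3 reduces that case to a deterministic inequality. We also do not treat an external field, or solutions with $q<1-\delta$ at temperatures below $e^{-\delta p/3}$.

## Appendix A

Here we compare $H$ with $\tilde H$ and prove Lemma 1.

The difference $H^\circ=\tilde H-H$ is independent of $H$. It involves $O(N^{p-1})$ index tuples, of which $O(N^{p-2})$ contain a given index. Uniformly on the cube, for fixed $\eta>0$ and large $N$, this gives

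$$\|\operatorname{Cov}\nabla H^\circ\|\le C/N,\qquad \mathbb E\|\nabla^2H^\circ\|_F^2\le C,\qquad \mathbb P(\sup|H^\circ|>\eta N)\le e^{-N}. \tag{A1}$$

For the last bound, note that the associated $p$-linear form is maximized at vertices. Its maximum is thus one of $2^{pN}$ Gaussian variables of bounded variance.

Let $W_t$ be a GOE matrix with off-diagonal variance $t/N$, and put $W=W_s$. Let $P$ now project onto $e^\perp$. A covariance calculation and Euler's identity give

$$\nabla^2\tilde H=PWP+\mathbf te^{\mathsf T}+e\mathbf t^{\mathsf T}-(\mathbf t\cdot e)ee^{\mathsf T},\qquad \mathbf t=(p-1)\frac{\nabla\tilde H}{|m|}, \tag{A2}$$

with $W$ independent of $\nabla\tilde H(m)$.

For a standard Gaussian vector $\zeta$ and a deterministic function $\phi$, the Sudakov–Fernique inequality gives

$$\mathbb E\sup_u\{u^{\mathsf T}W_tu+\phi(u)\}\le\mathbb E\sup_u\{2\sqrt{t/N}\,|u|\,\zeta\cdot u+\phi(u)\} \tag{A3}$$

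over any bounded set of vectors. Indeed, the increment variances on the right exceed those on the left by $(2t/N)[(|u|^2-|v|^2)^2+2(|u||v|-u\cdot v)^2]$.

*Removing the conditioning.* Let $\varphi(\lambda)=\frac12\ln(\lambda^2+\eta^2)$, so that $|\det A|\le e^{\operatorname{Tr}\varphi(A)}$. The function $\operatorname{Tr}\varphi$ is $\sqrt N/\eta$-Lipschitz in the Frobenius norm, and $G\mapsto A$ is $C/\sqrt N$-Lipschitz. Gaussian concentration gives

$$\tfrac12\ln\mathbb E[(\det A)^2\mid\xi=\xi_0]\le\mathbb E[\operatorname{Tr}\varphi(A)\mid\xi=\xi_0]+C/\eta^2 .$$

Conditioning replaces the projection of $G$ on a space of dimension at most $2N$ by a fixed vector of norm $\sqrt{2NQ_*}$. Together with (A1) and (A2), this couples the conditioned $A$ to $D-W$, where $D=\operatorname{diag}(D_i)$, with expected Frobenius error at most $C(1+\sqrt{Q_*})$. It remains to prove

$$N^{-1}\mathbb E\operatorname{Tr}\varphi(D-W)\le U+2\eta+o(1). \tag{A4}$$

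*Interpolation.* For $0\le t\le s$ let $A_t=D+2\eta-(1-t/s)z-W_t$. By (A3) and (3),

$$\mathbb E\lambda_{\max}(W_t-D+z)\le t\langle(D-z)^{-1}\rangle=tz/s .$$

By concentration, $A_t\succeq3\eta/2$ with probability $1-o(1)$, uniformly in $t$ and $m$.

Let $\mathrm{Ln}$ be a smooth function with bounded first and second derivatives that equals $\ln$ on $[\eta,\infty)$. With $\lambda_i$ the eigenvalues of $A_t$, Gaussian integration by parts gives

$$\frac d{dt}\frac{\mathbb E\operatorname{Tr}\mathrm{Ln}A_t}N=\mathbb E\Big[\frac z{sN}\sum_i\mathrm{Ln}'\lambda_i+\frac1{2N^2}\sum_{i,j}(1+\delta_{ij})\frac{\mathrm{Ln}'\lambda_i-\mathrm{Ln}'\lambda_j}{\lambda_i-\lambda_j}\Big].$$

The bracket is bounded. When $A_t\succeq\eta$, it is at most $(z/s)v-v^2/2\le z^2/2s^2$, where $v=N^{-1}\operatorname{Tr}A_t^{-1}$. Integrating and using $D-z\ge1$,

$$N^{-1}\mathbb E\operatorname{Tr}\mathrm{Ln}A_s\le\langle\ln(D-z+2\eta)\rangle+\frac{z^2}{2s}+o(1)\le U+2\eta+o(1).$$

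Finally, $\varphi(\lambda)\le\ln(\lambda+2\eta)$ for $\lambda\ge-\eta/2$. So $\operatorname{Tr}\varphi(D-W)\le\operatorname{Tr}\mathrm{Ln}A_s$ when $A_s\succeq3\eta/2$. On the complementary event the excess is at most $C_\eta N(1+\|W\|)$, because $D\succ0$. This proves (A4) and Lemma 1. ∎

## Appendix B

Here we prove Lemma 2. For $z'<1+\theta$, define

$$\Lambda(\mu,z')=z'+pa+\gamma+\frac1q\min_{v:\ \langle vm\rangle=q}\big\langle(D-z')v^2-2(p-1)gv\big\rangle .$$

This is a continuous function of $q$, $a$, $z'$ and the averages of $m^2/(D-z')$, $gm/(D-z')$ and $g^2/(D-z')$. At $z'=z$, the minimizer and the value are

$$v=\frac{(p-1)g+\lambda m}{D-z},\qquad \Lambda=z+pa+\gamma+\lambda-w,\qquad w=\frac{p-1}q\langle gv\rangle,$$

where $\lambda$ enforces $\langle vm\rangle=q$.

*Step 1: choice of $\mu$.* Let $\mu$ maximize $S+\frac\varepsilon2q$ on $\mathcal M$. We may take it symmetric, since symmetrizing does not decrease $h$ and leaves the other terms unchanged. Then $S(\mu)\ge\Sigma-\varepsilon/2>0$, so $a-z=\Delta+B>0$ by (6).

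Deform $\mu$ by the map $x\mapsto x+t\,v/k$. The function $v/k=((p-1)g+\lambda m)/(1+Bk)$ is odd and has bounded derivative in $x$. Dots denote derivatives at $t=0$, and primes denote derivatives in $m$. We have

$$\dot m=v,\qquad \dot q=2q,\qquad \dot\theta=\gamma,\qquad \dot\sigma=(p-1)\sigma,\qquad \dot s=2(p-2)s .$$

The parameters $a$ and $z$ are unique optimizers and stationary points, so they may be held fixed when differentiating.

The entropy of $m$ is $h(x)+\langle\ln k\rangle$, and its derivative is $\langle v'\rangle$. Since $(D-z)v'+D'v=(p-1)D+\lambda$, equation (3) gives

$$\langle v'\rangle+\dot U=\Big\langle\frac{(p-1)D+\lambda+\gamma}{D-z}\Big\rangle-(p-2)\frac{z^2}s=p-1+\frac{z(z+\lambda+\gamma)}s .$$

Stationarity in $a$ reads $\langle ym\rangle/\sigma^2=a/s$. It implies

$$\frac{(p-1)\langle gm\rangle}q=pa,\qquad \frac{\langle yg\rangle}{\sigma^2}=Y^2+\frac{a^2}s,\qquad \frac{\langle yv\rangle}{\sigma^2}=\frac{w-(p-1)a}s .$$

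With $\dot y=(p-1)g+(\lambda+\gamma)m+(z-a)v$, we find

$$\dot Q=\frac{\langle y\dot y\rangle}{\sigma^2}-(p-1)Y^2-(p-2)\frac{a^2}s=\frac{a^2+(\lambda+\gamma)a+(z-a)(w-(p-1)a)}s .$$

The term $-\frac12\ln\sigma^2$ contributes $-(p-1)$. Altogether,

$$\dot S=-(a-z)\Lambda/s. \tag{B1}$$

The deformation increases $q$, so it stays in $\mathcal M$ for small $t>0$. Maximality gives $\dot S+\varepsilon q\le0$, and hence $\Lambda>0$.

We now make three small changes. First, follow the deformation for a short time, so that $q>1-\delta$. Second, condition on $|x|\le L$ for a large $L$. Third, if $s\langle k^2\rangle=1$, mix in a little of a symmetric, bounded, compactly supported density with the same $q$ and a different $\langle k^2\rangle$, enlarging $L$ if necessary. These changes can be made while keeping $\Lambda>0$ and $S>\Sigma-\varepsilon$.

Now $s\langle k^2\rangle\ne1$. Whether $B=0$ or $B>0$, it follows that $s\langle(D-z)^{-2}\rangle<1$. By (3) we can fix $z'$ slightly larger than $z$ such that

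$$0<z'<\theta+\tfrac12,\qquad s\langle(D-z')^{-1}\rangle<z',\qquad \Lambda(\mu,z')>0. \tag{B2}$$

*Step 2: a stable lower bound on the Hessian.* Under the conditioning, $\mathbf t=(p-1)g/|m|$ and $\mathbf t\cdot e=pa$ in (A2). For a set $E$ of at most $\eta N$ sites, let $D_E$ be $D$ with its entries on $E$ replaced by $1+\theta$. Put

$$A_E=D_E-PWP-\mathbf te^{\mathsf T}-e\mathbf t^{\mathsf T}+(pa+\gamma)ee^{\mathsf T},$$

so that $A_\emptyset=A$. Let $M$ be the same matrix with $z'\mathbb 1$ in place of $W$.

The matrix $M$ is bounded and is at least $\frac12$ on $e^\perp$. Its Schur complement $\min\{u^{\mathsf T}Mu:u\cdot e=1\}$ equals $\Lambda(\mu,z')+O(\eta)+o(1)$. It differs from $D_E-z'$ by a matrix of rank at most two. By (B2), there are $c_1,c_2>0$ such that, for all small $\eta$, large $N$ and all $E$,

$$M\succeq c_1,\qquad \frac s{z'N}\operatorname{Tr}(PM^{-1}P)\le1-2c_2 .$$

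Apply (A3) to the vectors $Pu$, and use $2\sqrt{s/N}\,|Pu|\,\zeta\cdot Pu\le z'|Pu|^2+s(\zeta\cdot Pu)^2/(z'N)$. This gives

$$\mathbb E\lambda_{\max}(-A_E)\le\mathbb E\sup_{|u|=1}\Big\{\frac s{z'N}(\zeta\cdot Pu)^2-u^{\mathsf T}Mu\Big\}\le-c_1c_2 .$$

For the last inequality, we used $(\zeta\cdot Pu)^2\le(\zeta^{\mathsf T}PM^{-1}P\zeta)(u^{\mathsf T}Mu)$ and the fact that $\zeta^{\mathsf T}PM^{-1}P\zeta/N$ has variance $O(1/N)$.

Put $c_0=c_1c_2/8$. By concentration, $A_E\succeq4c_0$ fails with probability at most $e^{-c_3N}$, where $c_3$ does not depend on $\eta$. For small $\eta$, a union bound shows that with probability tending to one

$$A_E\succeq4c_0\qquad\text{for all }|E|\le\eta N. \tag{B3}$$

*Step 3: proof of (11).* With probability tending to one, conditioning changes $G$ by a tensor of Euclidean norm $O(\sqrt N)$. So (10) gives $\|G\|_{\rm inj}\le K\sqrt N$. On this event, the third derivative of $\tilde H-\frac N2\int_0^q\theta$ has norm at most $C/\sqrt N$ on the cube.

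The single-site term has second derivative $1/(1-m^2)\ge1$. As $|x_i|\le L$, there is $\eta'>0$ such that this second derivative is at least $1/k_i-c_0$ within distance $\eta'$ of $m_i$. Given $|u|\le r\sqrt N$, let $E=\{i:|u_i|>\eta'\}$. For small $r$ we have $|E|\le\eta N$. Taylor's formula and (B3) give

$$\tilde F(m+u)-\tilde F(m)\le-\tfrac12u^{\mathsf T}A_Eu+(c_0/2+Cr)|u|^2\le-c_0|u|^2 .$$

*Step 4: the determinant.* With probability tending to one, the spectrum of $A$ lies in $[4c_0,C]$. Also $A$ differs from $D-W$ by a matrix of bounded rank. By Pastur's theorem [21], its spectral law converges in probability to the law $\nu$ whose transform $\mathsf g(u)=\int(\lambda-u)^{-1}\nu(d\lambda)$ satisfies $\mathsf g=\langle(D-u-s\mathsf g)^{-1}\rangle$.

For $t\ge0$ put $z_t=s\mathsf g(-t)-t$. For large $t$,

$$z_t-s\langle(D-z_t)^{-1}\rangle=-t .$$

As a function of $z_t$, the left side has positive derivative on $(-\infty,z]$ and vanishes at $z$. By analytic continuation the equation holds for all $t\ge0$, and $z_0=z$. It follows that

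$$\int\ln(\lambda+t)\,\nu(d\lambda)=\langle\ln(D-z_t)\rangle+\frac{(z_t+t)^2}{2s},$$

because both sides have derivative $\mathsf g(-t)$ and their difference vanishes as $t\to\infty$. At $t=0$ the right side is $U$. ∎
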